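# LOCAL KENDALL'S TAU AND ROUGH REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We ask how regular a regression function must be for the local Kendall's tau test of Ghosal, Sen and van der Vaart to detect that it is not increasing. The errors are independent of the covariate, the design density is positive and Lipschitz, and the bandwidths satisfy $h_n\to0$ and $nh_n^3/\log n\to\infty$. Suppose that the kernel is infinitely differentiable or is the cosine kernel. If the error density has a square integrable derivative, we show that the test is consistent against all alternatives of Hölder exponent $\gamma$ if and only if $\gamma\ge1/3$. For uniform or exponential errors the critical exponent is $1/2$. We also show that no continuous alternative escapes all bandwidths: if the error density has some positive smoothness in $L_2$, a continuous function is increasing if and only if its population local Kendall's tau is nonnegative in every window.

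*AMS subject classifications.* Primary 62G10; secondary 62G08, 62G20, 42B25.

*Key words and phrases.* Consistency, Hölder continuity, Kendall's tau, monotone regression, square function, U-process.

## 1. Introduction

Let a response $Y$ depend on a real covariate $X$ through

$$Y=m(X)+\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$. To test whether $m$ is increasing on an interval, Ghosal, Sen and van der Vaart (2000), henceforth GSV, compute Kendall's tau in a moving window of shrinking width and reject if it is significantly negative somewhere. They prove consistency against every continuously differentiable alternative. Neither the hypothesis nor the statistic involves a derivative, so one may expect differentiability to be only a convenience of the proof.

This process has been studied further in several directions. Lee, Linton and Whang (2009) adapt it to stochastic monotonicity. Chen and Kato (2020) give a bootstrap calibration that is uniform over sets of bandwidths. Chetverikov (2019) observes that the GSV test can be inconsistent under heteroscedasticity, which lies outside (1.1). He replaces the signs of the response differences by the differences themselves and obtains adaptive tests against smooth alternatives. Tests built from local linear statistics at many scales are given by Hall and Heckman (2000) and Dümbgen and Spokoiny (2001), and Dümbgen (2002) uses local linear rank statistics. We know of no consistency result for the GSV process that dispenses with differentiability.

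For a linear statistic, roughness causes no difficulty. Under a uniform design its mean is the derivative of a smoothed version of $m$, and a uniform limit of increasing functions is increasing. Kendall's tau is not linear. It gives a large drop less weight than many small rises of the same total size, so a function can be concordant in every window of a given width while it drifts downward.

In this article we determine when this effect matters. Under the conditions of Section 2, the answers are as follows.

1. If the error density has a square integrable derivative, the test is consistent against every alternative of Hölder exponent $1/3$.
2. For infinitely differentiable kernels and for the cosine kernel, this fails for every smaller exponent. Arbitrarily close to $m(x)=-x$ there is a fixed function for which, along a subsequence of sample sizes, the sample local tau is positive at *every* point with probability tending to one. Other error laws give other critical exponents. For the remaining kernels we prove failure at small exponents, but do not find the critical one.
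3. If the error density has any positive smoothness in $L_2$, no continuous alternative can be concordant at all small bandwidths. In fact the upper limit of the normalized area of discordance is a fixed multiple of the total decrease of $m$.

The third statement is the hardest. The nonlinear part of Kendall's tau may dominate at particular bandwidths, so it cannot be discarded. We show instead that a lower bound on local concordance at all bandwidths forces $m$ to have bounded variation.

The exponent $1/3$ arises as it does in Onsager's conjecture on energy conservation in fluids, from a cubic error term summed over $1/h$ windows. Our Lemma 3.1 is modelled on the estimate of Constantin, E and Titi (1994). Adding fast oscillations to produce a prescribed mean effect is the idea behind the counterexamples in that theory; see Isett (2018). Our limit formula is of the type introduced by Bourgain, Brezis and Mironescu (2001). A gap between upper and lower limits also occurs for the nonconvex functionals of Brezis and Nguyen (2018), whose integrands, unlike ours, are nonnegative. No result from these papers is used below.

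Section 2 states the conditions and reduces the power of the tests to their mean. Sections 3 and 4 treat the two sides of the critical exponent, and Section 5 considers all bandwidths together. The longer proofs of lemmas are in Section 6. The Appendix contains the square function inequality that we need.

## 2. The test statistics and their mean

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The null hypothesis is that $m$ is increasing, in the weak sense, on $[a,b]$. The following conditions hold throughout.

- **(C1)** $X$ has a density $f$ that is positive and Lipschitz on a compact interval $J$ containing $[a,b]$ in its interior. The function $m$ is continuous on $J$. The error is independent of $X$ and has a square integrable density $g$.
- **(C2)** The kernel $k$ is a symmetric probability density that is continuous on $\mathbb R$ and vanishes outside $[-1,1]$. Its restriction to $[-1,1]$ is twice continuously differentiable.
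- **(C3)** $h_n\to0$ and $nh_n^3/\log n\to\infty$.

Condition (C3) is the bandwidth condition in the consistency theorems of GSV. With $k_h(x)=k(x/h)/h$, put

$$U_n(t,h)=\frac{2}{n(n-1)}\sum_{i<j}\operatorname{sign}(Y_j-Y_i)\operatorname{sign}(X_i-X_j)\,k_h(X_i-t)k_h(X_j-t). \tag{2.1}$$

Positive values indicate a decrease. The supremum test and the time spent test of GSV reject when, respectively,

$$\sup_{t\in[a,b]}\frac{\sqrt n\,U_n(t,h_n)}{\hat\sigma_n(t)}>c_{1,n},\qquad \operatorname{meas}\Big\{t\in[a,b]:\frac{\sqrt n\,U_n(t,h_n)}{\hat\sigma_n(t)}>u_n\Big\}>c_{2,n}.$$

We use only two facts about these tests. First, $c_{1,n}$ and $u_n$ are eventually positive and are $O(\sqrt{\log n})$, while $0\le c_{2,n}=O(h_n)$. Second, $\hat\sigma_n$ depends on the covariates alone, and $h_n\hat\sigma_n^2$ converges in probability, uniformly on $[a,b]$, to a positive continuous function (GSV, Lemma 3.3).

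The error law enters through

$$\Delta(y)=\int\big(g(x+y)-g(x)\big)^2dx .$$

For $p>1$ we consider two conditions as $y\to0$:

- **(G$_p$)** $\Delta(y)=O(|y|^{p-1})$.
- **(G$_p^*$)** $\Delta(y)/|y|^{p-1}\to\kappa$ for some $0<\kappa<\infty$.

If $g$ is absolutely continuous with $g'\in L_2$, then (G$_3^*$) holds. This covers the normal, logistic, Laplace and Student laws. The uniform and exponential laws satisfy (G$_2^*$).

Let $\Psi(y)=E\operatorname{sign}(y+\varepsilon_2-\varepsilon_1)$ and $c_g=2\int g^2$. Then $\Psi$ is odd and $\Psi'(y)=2\int g(x)g(x+y)\,dx=c_g-\Delta(y)$. In particular $0\le\Psi'\le c_g$, and

$$\Psi(y)=c_gy-R(y),\qquad R(y)=\int_0^y\Delta(z)\,dz. \tag{2.2}$$

Under (G$_p$) we have $|R(y)|\le C|y|^p$ for all $y$. Here and below, $c$ and $C$ denote positive constants that may change from line to line.

Define the population local tau by

$$\tau_h(t)=\tau_h(t;m)=\iint\operatorname{sign}(v-u)k(u)k(v)\,\Psi\big(m(t+hv)-m(t+hu)\big)\,du\,dv. \tag{2.3}$$

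Let $K$ be the distribution function of $k$, and put

$$\psi=(2K-1)k,\qquad \Lambda(s)=\int k(u)k(u+s)\,du,\qquad c_k=2\int K(1-K).$$

Write $\theta_h\star F(t)=\int\theta(u)F(t+hu)\,du$ and $\delta_rF=F(\cdot+r)-F$. By (2.2),

$$\tau_h=c_gL_h+Q_h, \tag{2.4}$$

where $L_h=2\psi_h\star m$ and

$$Q_h(t)=-\iint\operatorname{sign}(v-u)k(u)k(v)\,R\big(m(t+hv)-m(t+hu)\big)\,du\,dv. \tag{2.5}$$

Let $\mu(t,h)=EU_n(t,h)$, which does not depend on $n$. We measure discordance by

$$A(h)=\int_a^b\frac{\mu(t,h)_+}{f(t)^2}\,dt,\qquad N(h;m)=\int_{\mathbb R}\tau_h(t;m)_-\,dt,$$

where $x_\pm=\max(\pm x,0)$. The second quantity is used for functions defined on the whole line. The *total decrease* of $m$ is

$$D(m)=\sup\sum_i\big(m(x_{i-1})-m(x_i)\big)_+\in[0,\infty].$$

The supremum is over finite increasing sequences in $[a,b]$, or in $\mathbb R$ for a function on the whole line. The null hypothesis says that $D(m)=0$.

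Let $w$ be the modulus of continuity of $m$ on $J$. Let $\bar m$ equal $m$ on $[a,b]$, $m(a)$ to the left and $m(b)$ to the right.

**LEMMA 2.1.** *Uniformly in $t\in[a,b]$ and small $h$, with constants not depending on $m$,*

$$|\mu(t,h)|\le Cw(2h),\qquad |\mu(t,h)+f(t)^2\tau_h(t;m)|\le Chw(2h).$$

*Moreover, $A(h)=N(h;\bar m)+o(h)$ as $h\to0$.*

PROOF. The quantity $-\mu(t,h)$ is the integral (2.3) with the extra factor $f(t+hu)f(t+hv)=f(t)^2+O(h)$. Since $|\Psi(y)|\le c_g|y|$, the two inequalities follow. Next, $\tau_h(t;\bar m)$ equals $\tau_h(t;m)$ on $[a+h,b-h]$ and vanishes outside $[a-h,b+h]$. The remaining values of $t$ contribute $O(hw(2h))=o(h)$. □

**LEMMA 2.2.** *Let $n\to\infty$ along any sequence of sample sizes.*

(a) *If $\liminf A(h_n)/h_n>0$, then the power of both tests tends to one.*

(b) *If $\sup_{t\in[a,b]}\mu(t,h_n)\le-h_n$ along the sequence, then*

$$P\{U_n(t,h_n)<0\text{ for all }t\in[a,b]\}\to1, \tag{2.6}$$

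*and the power of both tests tends to zero.*

The proof is given in Section 6.

## 3. Consistency down to the critical exponent

Write $C^\gamma$ for the Banach space of functions on $J$ that are Hölder continuous with exponent $\gamma\in(0,1]$.

**THEOREM 3.1.** *Assume* (G$_p$). *Suppose that*

$$\int_a^{b-r}|m(x+r)-m(x)|^p\,dx=O(r)\qquad\text{as }r\downarrow0,$$

*as is the case if $m\in C^{1/p}$. Then*

$$\lim_{h\to0}A(h)/h=c_gc_kD(m). \tag{3.1}$$

*If $m$ is not increasing on $[a,b]$, the power of both tests tends to one.*

For continuously differentiable $m$, (3.1) is an integrated form of formula (2.5) of GSV. The theorem follows by applying the next lemma to $\bar m$ and using Lemmas 2.1 and 2.2(a).

**LEMMA 3.1.** *Assume* (G$_p$). *Let $m$ be continuous on $\mathbb R$ and constant near $-\infty$ and near $+\infty$. If $\|\delta_rm\|_p^p=O(r)$ as $r\downarrow0$, and in particular if $D(m)<\infty$, then $N(h;m)/h\to c_gc_kD(m)$.*

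PROOF. The function $W=2K(1-K)/c_k$ is a probability density on $[-1,1]$, and $W'=-2\psi/c_k$. Hence $m_h=W_h\star m$ satisfies $L_h=c_khm_h'$. By (2.4) and (2.5),

$$\big|N(h;m)-c_gc_khD(m_h)\big|\le\|Q_h\|_1\le C\sup_{|r|\le2h}\|\delta_rm\|_p^p. \tag{3.2}$$

Averaging does not increase $D$, and $D$ is lower semicontinuous under pointwise convergence. Therefore $D(m_h)\to D(m)$.

If $D(m)=\infty$, the right side of (3.2) is $O(h)$ by assumption, so $N(h;m)/h\to\infty$. If $D(m)<\infty$, then $m$ has finite total variation $V$, and

$$\|\delta_rm\|_p^p\le\|\delta_rm\|_\infty^{p-1}\,V|r|=o(|r|).$$

The right side of (3.2) is then $o(h)$, which gives the limit. □

The endpoint $\gamma=1/p$ is included because of the two steps in this argument. An error of order $h$ cannot hide an infinite total decrease. If the total decrease is finite, the error is in fact $o(h)$.

## 4. Inconsistency below the critical exponent

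Say that the kernel has *order* $d\ge2$ if

$$\int\psi(v)\sin(2\pi jv)\,dv=O(j^{-d})$$

as $j\to\infty$ through the integers. Say that it has *infinite order* if this holds for every $d$. Integration by parts shows that every kernel in (C2) has order 2, that the Epanechnikov kernel has order 3, and that kernels infinitely differentiable on $\mathbb R$ have infinite order. The cosine kernel $k(u)=(\pi/4)\cos(\pi u/2)$ also has infinite order, because $\psi(v)=(\pi/8)\sin\pi v$ on $[-1,1]$ and all the integrals vanish.

Put

$$\gamma_*=\Big(p+\frac{2(p-1)}{d-1}\Big)^{-1},$$

with $\gamma_*=1/p$ for a kernel of infinite order. Let $C_0^\gamma$ be the closure of the Lipschitz functions in $C^\gamma$.

**THEOREM 4.1.** *Assume* (G$_p^*$), *let the kernel have order $d\in[2,\infty]$, and let $0<\gamma<\gamma_*$. Fix $f$ and the bandwidth sequence. Then there is a dense $G_\delta$ subset of $C_0^\gamma$ such that, for each $m$ in it, (2.6) holds along a subsequence of sample sizes. Along that subsequence the power of both tests tends to zero.*

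In particular, such functions exist arbitrarily close to $m(x)=-x$. Together with Theorem 3.1 this gives the threshold.

**COROLLARY 4.1.** *Assume* (G$_p^*$) *and let the kernel have infinite order. Either test is consistent against every $m\in C^\gamma$ that is not increasing on $[a,b]$ if and only if $\gamma\ge1/p$.*

The construction uses a periodic function that rises slowly and falls quickly. It has no trend, but its local tau is positive everywhere when the window covers a suitable number of periods.

**LEMMA 4.1.** *Assume* (G$_p^*$) *and let the kernel have finite order $d$. There are a trigonometric polynomial $\varphi$ of period one and positive constants $c_1,C_1,\rho_0,\lambda_0$ with the following property. If $0<\rho\le\rho_0$, $h>0$ and $\lambda\ge\lambda_0$ is an integer, then the function $x\mapsto\rho\varphi(\lambda x/h)$ satisfies*

$$\tau_h(t)\ge c_1\rho^p\lambda^{-1}-C_1\rho\lambda^{-d}\qquad\text{for all }t. \tag{4.1}$$

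The proof is given in Section 6.

PROOF OF THEOREM 4.1. If the order is infinite, replace it by a finite $d$ so large that $\gamma<\gamma_*$ still holds. Put $\vartheta=(p-1)/(d-1)$, so that $\gamma(p+2\vartheta)<1$. In Lemma 4.1 take $\lambda=\lceil M\rho^{-\vartheta}\rceil$, where $M^{d-1}=2C_1/c_1$. The second term in (4.1) is then at most half the first. Hence $\tau_h\ge c_2\rho^{p+\vartheta}$ for small $\rho$, with $c_2>0$.

Fix a Lipschitz function $m_0$ and a number $B>0$. For small $h$, define $\rho$ by $c_2\rho^{p+\vartheta}=Bh$, and let $\varphi_h(x)=\rho\varphi(\lambda x/h)$. The period $h/\lambda$ is of exact order $\rho^{p+2\vartheta}$. Thus

$$\|\varphi_h\|_{C^\gamma}=O\big(\rho^{1-\gamma(p+2\vartheta)}\big)\to0\qquad\text{as }h\to0.$$

Since $\Psi$ is Lipschitz with constant $c_g$,

$$\tau_h(t;m_0+\varphi_h)\ge\big(B-2c_g\operatorname{Lip}(m_0)\big)h .$$

The oscillation of $m_0+\varphi_h$ over a window is $O(h+\rho)=o(1)$. If $B$ is large enough, Lemma 2.1 therefore shows that $m_0+\varphi_h$ has $\sup_t\mu(t,h)<-h$ for all small $h$.

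It follows that for every $j$ the set

$$O_j=\Big\{m\in C_0^\gamma:\ \sup_{t\in[a,b]}\mu(t,h_n)<-h_n\text{ for some }n\ge j\Big\}$$

is dense. It is open, because $\mu$ is Lipschitz in $m$ for the supremum norm, uniformly in $t$. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$. Lemma 2.2(b) applies to each of its members along a subsequence. □

For kernels of finite order, Theorems 3.1 and 4.1 leave a gap. With normal errors and the Epanechnikov kernel, they give consistency for $\gamma\ge1/3$ and inconsistency for $\gamma<1/5$. We do not know the critical exponent in that case.

## 5. Combining all bandwidths

The functions of Theorem 4.1 deceive the test at a sparse sequence of bandwidths. We now show that no continuous alternative, however rough, can do so at all of them.

**THEOREM 5.1.** *Assume* (G$_p$) *for some $p>1$. For every continuous $m$,*

$$\limsup_{h\to0}A(h)/h=c_gc_kD(m). \tag{5.1}$$

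*Consequently, for any $h_0>0$, the function $m$ is increasing on $[a,b]$ if and only if $\mu(t,h)\le0$ whenever $h\le h_0$ and $[t-h,t+h]\subset[a,b]$.*

By Theorem 4.1, the upper limit in (5.1) cannot in general be replaced by a limit.

Fix $q\in(1,2)$ with $q\le p$, and let $q'=q/(q-1)$. As $\Delta$ is bounded,

$$\Delta(y)\le C|y|^{q-1},\qquad |R(y)|\le C|y|^q\qquad\text{for all }y. \tag{5.2}$$

Theorem 5.1 rests on the following regularity result.

**THEOREM 5.2.** *Assume* (5.2). *There are $\eta_0>0$ and $C$, depending only on $k$, $g$ and $q$, with the following property. If $m$ is continuous on $\mathbb R$ with compact support, $\|m\|_\infty\le\eta_0$, and*

$$N(h;m)\le Bh\qquad\text{for all }h>0, \tag{5.3}$$

*then $\|\delta_rm\|_q^q\le CB|r|$ for all $r$.*

The proof has three steps:

1. The integral of $\tau_s$ over locations and scales is bounded through cancellation. By (5.3), so is the integral of $|\tau_s|$.
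2. The remainder $Q_s$ is shown to have a small square function.
3. The increments of $m$ are reconstructed from $\tau_s-Q_s$.

The first two steps are stated as Lemmas 5.1 and 5.2 and proved in Section 6. In both, $m$ is continuous with compact support, $\|m\|_\infty\le\eta\le1$, and

$$\omega(h)=\sup_{|r|\le h}\|\delta_rm\|_q .$$

The function $\omega$ is bounded and increasing, and $\omega(2h)\le2\omega(h)$. Constants depend only on $k$, $g$ and $q$.

**LEMMA 5.1.** *Under* (5.2) *and* (5.3), *for every $h>0$,*

$$\|\tau_h\|_1+\int_0^h\|\tau_s\|_1\frac{ds}s\le C\big(\omega(h)^q+Bh\big).$$

**LEMMA 5.2.** *There is a function $\Theta$, depending only on $g$, with $\Theta(\eta)\to0$ as $\eta\to0$, such that for every $h>0$,*

$$\Big\|\Big(\int_0^hQ_s^2\,\frac{ds}s\Big)^{1/2}\Big\|_q\le C\,\Theta(\eta)\,\omega(h).$$

PROOF OF THEOREM 5.2. Since $|\tau_s|\le2c_g\eta$, Lemma 5.1 gives

$$\|\tau_h\|_q+\Big(\int_0^h\|\tau_s\|_q^q\frac{ds}s\Big)^{1/q}\le C\eta^{1/q'}\big(\omega(h)+(Bh)^{1/q}\big). \tag{5.4}$$

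By (5.2), $|R(y)|\le C\eta^{q-1}|y|$ for $|y|\le2\eta$. Hence (2.5) gives

$$\|Q_s\|_q\le C\eta^{q-1}\omega(s). \tag{5.5}$$

Let $|r|\le h$, let $\zeta$ be smooth and compactly supported with $\|\zeta\|_{q'}\le1$, and put $\zeta_r=\delta_{-r}\zeta$. The Fourier transform of $\psi$ satisfies $0<\int_0^\infty|\hat\psi(y)|^2dy/y<\infty$. Plancherel's theorem therefore gives Calderón's identity

$$\int(\delta_rm)\,\zeta=\int m\,\zeta_r=C_0\int_0^\infty\!\!\int(\tau_s-Q_s)(\psi_s\star\zeta_r)\,dt\,\frac{ds}s, \tag{5.6}$$

where we used $\tau_s-Q_s=2c_g\psi_s\star m$, and $C_0$ depends only on $k$ and $g$.

Consider first $s\le h$. The linear map $\zeta\mapsto\psi_s\star\zeta(t)$ is bounded from $L_2$ to $L_2(dt\,ds/s)$ and from $L_\infty$ to $L_\infty$. By the Riesz–Thorin theorem it is bounded from $L_{q'}$ to $L_{q'}(dt\,ds/s)$. Hölder's inequality then bounds the contribution of $\tau_s$ to (5.6) by a multiple of the right side of (5.4). For $Q_s$, apply the Cauchy–Schwarz inequality in $s$ and Hölder's inequality in $t$. By Lemma 5.2 and Theorem A.1 with exponent $q'$, its contribution is at most $C\Theta(\eta)\omega(h)$.

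For $s>h$ we have

$$\|\psi_s\star\zeta_r\|_{q'}\le\|\psi(\cdot+r/s)-\psi\|_1\le Ch/s.$$

So these scales contribute at most $Ch\int_h^\infty(\|\tau_s\|_q+\|Q_s\|_q)s^{-2}ds$, to which we apply (5.4) and (5.5). Note that

$$\omega(h)\le h\int_h^\infty\frac{\omega(s)}{s^2}\,ds,\qquad h\int_h^\infty\frac{s^{1/q}}{s^2}\,ds=q'h^{1/q}.$$

Taking the supremum over $\zeta$ and $r$, we obtain

$$\omega(h)\le\tilde\Theta(\eta)\,h\int_h^\infty\frac{\omega(s)}{s^2}\,ds+C(Bh)^{1/q}, \tag{5.7}$$

where $\tilde\Theta(\eta)=C(\eta^{1/q'}+\eta^{q-1}+\Theta(\eta))\to0$ as $\eta\to0$.

For $\delta>0$ let $M_\delta=\sup_h\omega(h)/(h+\delta)^{1/q}$, which is finite. Since $s+\delta\le(s/h)(h+\delta)$ for $s\ge h$, (5.7) yields

$$M_\delta\le q'\tilde\Theta(\eta)M_\delta+CB^{1/q}.$$

Choose $\eta=\eta_0$ with $q'\tilde\Theta(\eta_0)\le1/2$. Then $M_\delta\le2CB^{1/q}$, and we let $\delta\to0$. □

PROOF OF THEOREM 5.1. By Lemma 2.1 we may replace $A(h)$ by $N(h;\bar m)$. If $D(m)<\infty$, then (5.1) follows from Lemma 3.1. It remains to show that $N(h;\bar m)=O(h)$ as $h\to0$ implies $D(m)<\infty$.

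Split $[a,b]$ into finitely many intervals on each of which $m$ oscillates by at most $\eta_0$, and let $[a',b']$ be one of them. Let $m^*$ equal $m-m(a')$ on $[a',b']$, vanish outside $[a',b'+1]$, and be linear on $[b',b'+1]$.

We check (5.3) for $m^*$. Windows inside $[a',b']$ give the same local tau for $m^*$ as for $\bar m$. The centres within $h$ of $a'$ or $b'$ contribute at most $4h$, because $|\tau_h|\le1$. On the other windows $m^*$ is Lipschitz, so $\tau_h=O(h)$. Also $\tau_h(\cdot\,;m^*)$ vanishes outside an interval of length $b'-a'+1+2h$. Hence $N(h;m^*)=O(h)$ as $h\to0$. The last observation alone gives $N(h;m^*)\le Ch$ for $h$ bounded away from zero.

Theorem 5.2 now gives $\|\delta_rm^*\|_q^q=O(|r|)$. Lemma 3.1, with $q$ in place of $p$, gives

$$c_gc_kD(m^*)=\lim_{h\to0}N(h;m^*)/h<\infty.$$

Summing over the intervals, $D(m)<\infty$. This proves (5.1).

If $m$ is increasing on a window, then clearly $\mu(t,h)\le0$. Conversely, if $\mu(t,h)\le0$ for all small windows in $[a,b]$, then $A(h)\le Chw(2h)=o(h)$, and (5.1) gives $D(m)=0$. □

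We draw two statistical consequences. For the second, enumerate as $(t^{(j)},h^{(j)})$, $j\ge1$, the rational pairs whose windows lie in $[a,b]$. Put

$$v_n(t,h)=\sum_{i=1}^n\Big(\frac{4}{n(n-1)}\,k_h(X_i-t)\sum_{l\ne i}k_h(X_l-t)\Big)^2 .$$

**COROLLARY 5.1.** *Assume* (G$_p$) *for some $p>1$.*

(a) *Let $h_n$ be a constant multiple of $n^{-\beta}$, where $0<\beta<1/3$. Against every continuous $m$ that is not increasing on $[a,b]$, the power of each GSV test has upper limit one.*

(b) *The test that rejects if, for some $j$,*

$$U_n(t^{(j)},h^{(j)})>\Big(\tfrac12\,v_n(t^{(j)},h^{(j)})\log\frac{j(j+1)}\alpha\Big)^{1/2}$$

*has level at most $\alpha$ for every $n\ge2$. It is consistent against every continuous $m$ that is not increasing on $[a,b]$.*

PROOF. If $h_{n+1}\le h\le h_n$, then $\|k_h-k_{h_n}\|_1=O(1/n)$. Thus $A(h)-A(h_n)=O(1/n)=o(h_n)$. By (5.1), $\limsup A(h_n)/h_n>0$, and Lemma 2.2(a) proves (a).

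For (b), condition on the covariates. Under the null hypothesis, each $U_n(t^{(j)},h^{(j)})$ has nonpositive conditional mean. Changing $\varepsilon_i$ changes it by at most the $i$th bracket in $v_n$. The bounded differences inequality of McDiarmid (1989) bounds the probability that the $j$th inequality holds by $\alpha/(j(j+1))$, and these bounds sum to $\alpha$.

Under an alternative, Theorem 5.1 and the continuity of $\mu$ give a $j$ with $\mu(t^{(j)},h^{(j)})>0$. For this fixed $j$, the U-statistic converges in probability to its mean, while $v_n=O(1/n)$. □

Thus, for the usual bandwidths, the power against an alternative from Theorem 4.1 has lower limit zero and upper limit one. The calibration in (b) was chosen for its short proof, and we make no claim about its efficiency.

## 6. Proof of Lemmas 2.2, 4.1, 5.1 and 5.2

PROOF OF LEMMA 2.2. Write $h=h_n$ and $U_n(t)=U_n(t,h)$. We first show that for every $\delta>0$ there is $c>0$ such that, for large $n$, all $t\in[a,b]$ and either choice of sign,

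$$\pm\mu(t,h)\ge\delta h\quad\Longrightarrow\quad P\{\pm U_n(t)\le ch\}\le2e^{-cnh^3}. \tag{6.1}$$

Let $n_t$ be the number of covariates in $[t-h,t+h]$, and let $\pi_t$ be the probability of this window, which is of exact order $h$. Given which observations fall in the window,

$$U_n(t)=\frac{n_t(n_t-1)}{n(n-1)h^2}\,\bar U .$$

Here $\bar U$ is a U-statistic of $n_t$ independent and identically distributed observations. Its kernel is bounded by $\|k\|_\infty^2$, and its mean is $h^2\mu(t,h)/\pi_t^2$. Thus $\pm E\bar U\ge c'h$ for some $c'>0$.

By the inequality of Hoeffding (1963) for U-statistics, $\pm\bar U>c'h/2$ except with conditional probability at most $\exp(-c''\lfloor n_t/2\rfloor h^2)$. Also $n_t\ge n\pi_t/2$ except with probability at most $e^{-n\pi_t/8}$. These two facts give (6.1).

For (a), choose $\delta$ small and let $B_n=\{t\in[a,b]:\mu(t,h)\ge\delta h\}$, so that $\int_{B_n}\mu(t,h)\,dt\ge ch$ for large $n$. Since $\sup_t|\mu(t,h)|\to0$, we have $\operatorname{meas}(B_n)/h\to\infty$. By (6.1), Fubini's theorem and Markov's inequality, with probability tending to one $U_n(t)>ch$ on at least half of $B_n$. On that set $\sqrt nU_n(t)/\hat\sigma_n(t)\ge c\sqrt{nh^3}$, again with probability tending to one. By (C3) this exceeds $c_{1,n}$ and $u_n$, so both tests reject.

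For (b), apply (6.1) on a grid of mesh $h^5$. By (C3), with probability tending to one $U_n(t)<-ch$ at all grid points. The function $U_n$ is Lipschitz with constant $Ch^{-3}$, so it changes by $O(h^2)$ between grid points. This proves (2.6). □

PROOF OF LEMMA 4.1. Write $z^{\langle p\rangle}=|z|^p\operatorname{sign}z$. For $\varphi$ of period one, put

$$\Sigma(\varphi)=\int_0^1(2y-1)\int_0^1\big(\varphi(x+y)-\varphi(x)\big)^{\langle p\rangle}dx\,dy .$$

For the sawtooth $x\mapsto x-\lfloor x\rfloor$, the inner integral is

$$y(1-y)\big(y^{p-1}-(1-y)^{p-1}\big).$$

This has the sign of $2y-1$, so $\Sigma>0$ for the sawtooth. As $\Sigma$ is continuous on $L_p[0,1]$, there is a real trigonometric polynomial $\varphi$ with $\Sigma(\varphi)>0$. We fix it.

Put $x_0=\lambda t/h$. Since $\psi$ is odd, $\lambda$ is an integer and $\varphi$ has finitely many frequencies,

$$L_h(t)=2\rho\int\psi(v)\varphi(x_0+\lambda v)\,dv=O(\rho\lambda^{-d}). \tag{6.2}$$

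All bounds in this proof are uniform in $t$ and $h$. Let

$$H(x,y)=R\big(\rho(\varphi(x+y)-\varphi(x))\big),\qquad \bar H(y)=\int_0^1H(x,y)\,dx .$$

Both functions are $O(\rho^p)$ and have period one in each argument. Because $R$ is odd, $\bar H$ is odd and so has mean zero. By (2.5),

$$Q_h(t)=-2\int_0^2\!\!\int k(u)k(u+s)\,H(x_0+\lambda u,\lambda s)\,du\,ds .$$

The function $u\mapsto k(u)k(u+s)$ is Lipschitz with compact support, and its derivative has bounded variation uniformly in $s$. Integrating twice by parts against the periodic primitives of $H(\cdot,\lambda s)-\bar H(\lambda s)$, we find that the inner integral equals $\Lambda(s)\bar H(\lambda s)+O(\rho^p\lambda^{-2})$.

Let $H_1$ be the periodic primitive of $\bar H$ with mean zero. Then $2H_1(0)=\int_0^1(2y-1)\bar H(y)\,dy$. Since $\Lambda(2)=0$ and $\Lambda'$ is Lipschitz, two more integrations by parts give

$$\int_0^2\Lambda(s)\bar H(\lambda s)\,ds=-\frac{\Lambda(0)H_1(0)}\lambda+O(\rho^p\lambda^{-2}).$$

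Finally, (G$_p^*$) implies $R(z)=(\kappa/p)z^{\langle p\rangle}(1+o(1))$ as $z\to0$. Therefore

$$Q_h(t)=\frac{\rho^p}\lambda\Big(\frac{\kappa\Lambda(0)}p\,\Sigma(\varphi)+o(1)+O(\lambda^{-1})\Big),$$

where $o(1)$ refers to $\rho\to0$. Together with (6.2) and (2.4), this proves (4.1). □

The last two proofs use a spectral form of $\Psi$. Let $\nu$ be the measure on $(0,\infty)$ with density $(2/\pi)|\hat g(\xi)|^2$, where $\hat g$ is the characteristic function of $\varepsilon$. By Plancherel's theorem, $\nu$ has mass $c_g$, and

$$\Psi(y)=\int\frac{\sin\xi y}\xi\,\nu(d\xi),\qquad\Delta(y)=\int(1-\cos\xi y)\,\nu(d\xi).$$

With $z_\xi(y)=e^{i\xi y}-1$, this gives

$$\Psi(y'-y)=\Psi(y')-\Psi(y)+\int\operatorname{Im}\big(z_\xi(y')\overline{z_\xi(y)}\big)\frac{\nu(d\xi)}\xi . \tag{6.3}$$

Averaging $\Delta(y)$ over $0\le y\le2/x$ and using (5.2), we get $\nu[x,\infty)\le Cx^{1-q}$. Since $0<q<2$, summation over dyadic ranges of $\xi$ yields

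$$\int|z_\xi(y')-z_\xi(y)|^2\frac{\nu(d\xi)}\xi\le C\sum_{j\in\mathbb Z}2^{-jq}\min\big(1,4^j|y'-y|^2\big)\le C|y'-y|^q . \tag{6.4}$$

We write $Z_\xi=z_\xi\circ m$, which is continuous with compact support.

PROOF OF LEMMA 5.1. Put $I(s)=\int\tau_s(t)\,dt$. Since $\int L_s=0$, (2.5) and (5.2) give

$$|I(s)|\le\|Q_s\|_1\le C\omega(s)^q. \tag{6.5}$$

This bound need not be integrable with respect to $ds/s$, so we look for cancellation. We have

$$I(s)=\int\operatorname{sign}(r)\Lambda(r)\int\Psi\big(m(x+sr)-m(x)\big)\,dx\,dr .$$

Insert (6.3). Its first two terms cancel on integration over $x$. Let $\hat Z_\xi(y)=\int e^{-ixy}Z_\xi(x)\,dx$, and define

$$\Pi(dy)=\frac1{2\pi}\Big(\int|\hat Z_\xi(y)|^2\frac{\nu(d\xi)}\xi\Big)dy,\qquad\chi(y)=2\int_0^2\Lambda(r)\sin(ry)\,dr .$$

By (6.4), $\Pi$ is a finite measure, of mass at most $C\|m\|_q^q$. Plancherel's theorem gives

$$I(s)=\int\chi(sy)\,\Pi(dy). \tag{6.6}$$

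It also gives, for $0\le r\le h$,

$$2\int(1-\cos ry)\,\Pi(dy)=\int\|\delta_rZ_\xi\|_2^2\,\frac{\nu(d\xi)}\xi\le C\omega(h)^q,$$

by (6.4). Averaging over $r\in[0,h]$, we obtain

$$\int\min(1,h^2y^2)\,\Pi(dy)\le C\omega(h)^q. \tag{6.7}$$

Now $|\chi(y)|\le C\min(|y|,1/|y|)$. Hence the integral $\chi_1(y)=\int_0^1\chi(sy)\,ds/s$ converges absolutely, with a bound independent of $y$. Near zero, both $\chi(y)$ and $\chi_1(y)$ equal $\chi'(0)y+O(|y|^3)$. Thus $|\chi_1(y)-\chi(y)|\le C\min(1,y^2)$. By (6.6), Fubini's theorem and (6.7),

$$\Big|\int_0^hI(s)\frac{ds}s-I(h)\Big|=\Big|\int(\chi_1-\chi)(hy)\,\Pi(dy)\Big|\le C\omega(h)^q .$$

Together with (6.5), this bounds $\int_0^hI(s)\,ds/s$ by $C\omega(h)^q$. The lemma follows because

$$\|\tau_s\|_1=I(s)+2N(s;m)\le I(s)+2Bs. \qquad\square$$

PROOF OF LEMMA 5.2. Let $\Gamma_\xi(y)=\xi^{-1}\sin\xi y-y$ and $\eta_\xi=\min(2,\eta\xi)$. On $[-\eta,\eta]$ we have $|z_\xi|\le\eta_\xi$ and $|\Gamma_\xi'|\le\eta_\xi$. Also $z_\xi/\xi$ is Lipschitz with constant one.

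For $|v|\le1$, put

$$\theta^v(u)=k(u)\big(\operatorname{sign}(v-u)-(2K(v)-1)\big).$$

Like $\psi$, these functions are supported in $[-1,1]$, have integral zero and have uniformly bounded total variation. For any bounded function $Z$,

$$\begin{aligned}&\iint\operatorname{sign}(v-u)k(u)k(v)\,Z(t+sv)\overline{Z(t+su)}\,du\,dv\\&\qquad=\int k(v)Z(t+sv)\,\overline{\theta^v_s\star Z(t)}\,dv+\big(\psi_s\star Z(t)\big)\,\overline{k_s\star Z(t)}.\end{aligned}$$

Apply this to $Z_\xi$, and use (6.3) together with $\Psi(y)-c_gy=\int\Gamma_\xi(y)\,\nu(d\xi)$. We obtain, pointwise,

$$|Q_s|\le\int\Big\{2\big|\psi_s\star\Gamma_\xi(m)\big|+\eta_\xi\Big|\psi_s\star\frac{Z_\xi}\xi\Big|+\eta_\xi\int k(v)\Big|\theta_s^v\star\frac{Z_\xi}\xi\Big|\,dv\Big\}\,\nu(d\xi).$$

For $|r|\le h$ we have $\|\delta_r\Gamma_\xi(m)\|_q\le\eta_\xi\omega(h)$ and $\|\delta_rZ_\xi/\xi\|_q\le\omega(h)$. Minkowski's inequality and Lemma A.1 now give the assertion with

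$$\Theta(\eta)=\int\min(2,\eta\xi)\,\nu(d\xi).$$

This tends to zero as $\eta\to0$ by dominated convergence. □

## APPENDIX

Let $\theta$ be supported in $[-1,1]$, with integral zero and total variation on $\mathbb R$ at most $V$. For $0<h\le\infty$, define

$$\mathcal G^h_\theta F(t)=\Big(\int_0^h|\theta_s\star F(t)|^2\,\frac{ds}s\Big)^{1/2}.$$

Such a function $\theta$ is bounded and satisfies $\|\delta_r\theta\|_1\le V|r|$. The following is therefore a special case of the Littlewood–Paley inequality of Benedek, Calderón and Panzone (1962).

**THEOREM A.1.** *For $1<q<\infty$ there is a constant $C$, depending only on $q$ and $V$, such that $\|\mathcal G_\theta^\infty F\|_q\le C\|F\|_q$ for all $F\in L_q$.*

We need a standard local version.

**LEMMA A.1.** *For $1<q<\infty$, $F\in L_q$ and $0<h<\infty$,*

$$\|\mathcal G^h_\theta F\|_q\le C\sup_{|r|\le h}\|\delta_rF\|_q,$$

*where $C$ depends only on $q$ and $V$.*

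PROOF. Denote the supremum by $\omega$, and let $\bar F(t)=h^{-1}\int_0^hF(t+r)\,dr$. Then $\|F-\bar F\|_q\le\omega$ and $\|\bar F'\|_q\le\omega/h$. Theorem A.1 handles $F-\bar F$. Since $\int\theta=0$, for $s\le h$ we have

$$|\theta_s\star\bar F(t)|\le C\int_{t-s}^{t+s}|\bar F'|\le Cs^{1/q'}\Big(\int_{t-h}^{t+h}|\bar F'|^q\Big)^{1/q}.$$

Hence $\|\mathcal G_\theta^h\bar F\|_q\le Ch\|\bar F'\|_q\le C\omega$. □

## REFERENCES

BENEDEK, A., CALDERÓN, A.-P. and PANZONE, R. (1962). Convolution operators on Banach space valued functions. *Proc. Nat. Acad. Sci. U.S.A.* **48** 356–365.

BOURGAIN, J., BREZIS, H. and MIRONESCU, P. (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations* 439–455. IOS Press, Amsterdam.

BREZIS, H. and NGUYEN, H.-M. (2018). Non-local functionals related to the total variation and connections with image processing. *Ann. PDE* **4**, Article 9.

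CHEN, X. and KATO, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probab. Theory Related Fields* **176** 1097–1163.

CHETVERIKOV, D. (2019). Testing regression monotonicity in econometric models. *Econometric Theory* **35** 729–776.

CONSTANTIN, P., E, W. and TITI, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* **165** 207–209.

DÜMBGEN, L. (2002). Application of local rank tests to nonparametric regression. *J. Nonparametr. Stat.* **14** 511–537.

DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

GHOSAL, S., SEN, A. and VAN DER VAART, A. W. (2000). Testing monotonicity of regression. *Ann. Statist.* **28** 1054–1082.

HALL, P. and HECKMAN, N. E. (2000). Testing for monotonicity of a regression mean by calibrating for linear functions. *Ann. Statist.* **28** 20–39.

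HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

ISETT, P. (2018). A proof of Onsager's conjecture. *Ann. of Math.* **188** 871–963.

LEE, S., LINTON, O. and WHANG, Y.-J. (2009). Testing for stochastic monotonicity. *Econometrica* **77** 585–602.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.
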